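# Sharp Limits for Utility-Independent Saving in a Parametric Optimal Economic Growth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite horizon AK growth model with linear utility, zero saving is known to be optimal when the total factor productivity $A$ is below the sum of the labor growth rate $\sigma$ and the discount rate $\lambda$. We determine how well a single saving plan can serve all nonnegative, nondecreasing, continuous concave utility functions. If $A\le\sigma+\lambda$, an explicit plan attains at least the fraction $\kappa=0.602\ldots$ of every optimal value, and no larger constant is valid for all such economies and horizons. If $A>\sigma+\lambda$ and $\lambda>0$, the best fraction decays like $T^{-\lambda/(A-\sigma)}$ with the horizon $T$, and we find the leading constant. For nonnegative $C^1$ production functions with $0<\phi'\le\sigma+\lambda$, concave or not, the best uniform constant is $1/2$.

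## 1. Introduction

The optimal economic growth problem asks how to divide output between consumption and saving so as to maximize discounted utility. For finite horizons, solution existence was studied by Huong [5]. Huong, Yao and Yen [7] solved the problem with production function $\phi(k)=Ak$ and linear utility under the condition $A<\sigma+\lambda$: the only optimal plan is to save nothing. They called such economies *weak*, and those with $A>\sigma+\lambda$ *strong*. High productivity was later treated in [6], and power utilities in [8].

These syntheses concern one specified utility function. Optimal plans for general data can be complicated: Arrow and Kurz [1] showed that, in a Ramsey model, the number of intervals with zero investment has no general bound. We therefore ask how far the conclusion of [7] extends in an approximate form. What fraction of the optimal value can one plan guarantee for all nonnegative, nondecreasing, continuous concave utility functions?

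The present paper gives four answers.

- Over weak AK economies with given $\sigma,\lambda$ and over all horizons, zero saving guarantees exactly
$$1-\frac{\sigma}{\sigma+\lambda}\Big(\frac{\lambda}{\sigma+\lambda}\Big)^{\lambda/\sigma}.$$
This tends to $0$ with $\lambda/\sigma$ (Theorem 4.1).
- Whenever $A\le\sigma+\lambda$, an explicit plan, which depends on the horizon, guarantees the root $\kappa=0.602\ldots$ of
$$r\int_0^1(e^{u-1}/u)^r\,du=1.$$
For each larger constant, there are a weak economy and a horizon for which no plan guarantees it (Theorem 4.6).
- If $A>\sigma+\lambda$ and $\lambda>0$, then as $T\to\infty$ the best guarantee is asymptotic to
$$\frac{A-\sigma}{A-\sigma-\lambda}\big((A-\sigma)T\big)^{-\lambda/(A-\sigma)}$$
(Theorem 5.1). Thus, for $\lambda>0$, the barrier of [7] is exactly the threshold for a positive guarantee uniform in $T$.
- For nonnegative $C^1$ production functions with $0<\phi'\le\sigma+\lambda$, the best uniform constant is $1/2$ (Theorem 6.2). The examples showing sharpness are not concave.

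The closest earlier work on this criterion is that of Goel and Meyerson [3]. They used approximate majorization to obtain logarithmic simultaneous approximation factors for concave profits in finite-dimensional convex problems; see [2] for a recent use of majorization in online allocation. The criterion and the reduction to a one-parameter family of utilities come from [3] and from classical majorization theory [4]. Logarithmic estimates do not yield a constant uniform in the data of the growth model. To our knowledge, the four results above are new.

Section 2 describes the model, and Section 3 solves it for truncated linear utilities. Sections 4, 5 and 6 treat weak AK economies, strong AK economies and nonlinear production functions, respectively.

## 2. Economic growth models

We use problem (GP) of [7], with the initial time shifted to $0$. Let $\sigma,k_0,T>0$ and $\lambda\ge0$. A measurable propensity to save $s(t)\in[0,1]$ yields the consumption $c=(1-s)\phi(k)$. Accordingly, a measurable function $c$ on $[0,T]$ is a *feasible plan* if
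$$\dot k=\phi(k)-\sigma k-c,\qquad k(0)=k_0,\qquad 0\le c\le\phi(k)\quad\text{a.e.}\tag{2.1}$$
The production function will either be $\phi(k)=Ak$ with $A>0$, or satisfy

**(W)** $\phi\in C^1(\mathbb R_+)$, $\phi(0)\ge0$, and $0<\phi'(k)\le\mu:=\sigma+\lambda$ for all $k>0$.

In both cases $k(t)\ge k_0e^{-\sigma t}>0$, and the feasible plans are uniformly bounded.

Let $\Omega$ be the set of continuous, nondecreasing, concave functions $\omega:\mathbb R_+\to\mathbb R_+$ that are not identically zero. It contains the utilities $c^\beta$, $0<\beta\le1$, of [7]. Put
$$I_\omega(c)=\int_0^T\omega(c(t))e^{-\lambda t}\,dt,\qquad V_\omega=\sup_c I_\omega(c),$$
where suprema over $c$ are taken over feasible plans. Then $0<V_\omega<\infty$.

**Definition 2.1.** The *efficiency* of a feasible plan and the *best efficiency* of the economy are
$$\operatorname{eff}(c)=\inf_{\omega\in\Omega}\frac{I_\omega(c)}{V_\omega},\qquad E=\sup_c\operatorname{eff}(c).$$

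For $\phi(k)=Ak$, rescaling consumption allows us to take $k_0=1$, and we always do so. Set $\delta=\sigma-A$. Then $e^{\delta t}k(t)=1-\int_0^te^{\delta v}c(v)\,dv$, so a function $c\ge0$ is feasible if and only if
$$\int_0^te^{\delta v}c(v)\,dv+\frac{e^{\delta t}c(t)}A\le1\quad\text{for a.e. }t\in[0,T].\tag{2.2}$$
In particular, $\int_0^Te^{\delta t}c(t)\,dt\le1$. We also write
$$X(t)=\int_0^te^{-\lambda v}dv,\qquad M(t)=\int_0^te^{-\mu v}dv,\qquad G(t)=\int_0^te^{\delta v}dv.$$

## 3. Optimal processes for truncated utility functions

For $m>0$, denote by $I_m(c)$ and $V(m)$ the quantities $I_\omega(c)$ and $V_\omega$ for $\omega(c)=\min\{c,m\}$. By Fubini's theorem,
$$I_m(c)=\int_0^mD_c(y)\,dy,\qquad D_c(y):=\int_{\{c>y\}}e^{-\lambda t}\,dt.\tag{3.1}$$
Thus $I_m(c)$ is nondecreasing and concave in $m$, and vanishes at $m=0$.

**Lemma 3.1.** *One has $\operatorname{eff}(c)=\inf_{m>0}I_m(c)/V(m)$.*

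*Proof.* Let $r\le1$ be the right-hand side. On a bounded interval containing all feasible consumption levels, each $\omega\in\Omega$ has the form
$$\omega(y)=\omega(0)+\int\min\{y,m\}\,d\pi(m),$$
where $\pi\ge0$ consists of $-d\omega'$ and an atom at the right endpoint. For any feasible $\tilde c$, integrating $I_m(c)\ge rI_m(\tilde c)$ gives $I_\omega(c)\ge rI_\omega(\tilde c)$. Hence $\operatorname{eff}(c)\ge r$. The reverse inequality is immediate. ∎

Assume (W) and consider the feedback $b_m(k)=\min\{m,\phi(k)\}$. Let $y$ solve
$$\dot y=(\phi(y)-m)_+-\sigma y,\qquad y(0)=k>0,$$
and put $W_m(k,\tau)=\int_0^\tau b_m(y(t))e^{-\lambda t}dt$.

Since $\dot y<0$ when $\phi(y)=m$, this level is met at most once. So there is $x\in[0,\tau]$ with $\phi(y)>m$ on $[0,x)$ and $\phi(y)<m$ on $(x,\tau]$. Define
$$J(t)=\exp\int_0^t\big(\phi'(y(v))\mathbf 1_{\{v<x\}}-\sigma\big)dv,\qquad q_m(k,\tau)=\int_x^\tau\phi'(y(t))J(t)e^{-\lambda t}dt.\tag{3.2}$$

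**Lemma 3.2.** *Under (W), the function $W_m$ is $C^1$ and $\partial_kW_m=q_m$. The function $q_m(k,\tau)$ is continuous in $(m,k,\tau)$ and takes values in $[0,1)$. The feedback $b_m$ maximizes $I_m$, and every feasible plan satisfies*
$$V(m)=\int_0^T\big[(1-q_m)b_m+q_mc(t)\big]e^{-\lambda t}dt,\tag{3.3}$$
*where $q_m=q_m(k(t),T-t)$ and $b_m=b_m(k(t))$.*

*Proof.* The difference of two solutions of the Lipschitz equation for $y$ solves a linear equation whose coefficient is a bounded difference quotient. The kink is met at most once, so dominated convergence gives $\partial y(t)/\partial k=J(t)$ and $\partial_kW_m=q_m$. It also gives the joint continuity of $q_m$. The derivative $\partial_\tau W_m=e^{-\lambda\tau}b_m(y(\tau))$ is continuous as well. For $t\ge x$, condition (W) yields $J(t)e^{-\lambda t}\le e^{-\mu(t-x)}$, whence $0\le q_m<1$.

The flow property implies
$$\lambda W_m+\partial_\tau W_m=b_m+q_m(\phi(k)-\sigma k-b_m).$$
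By (2.1), the integrand in (3.3) therefore equals $-\frac d{dt}\big[e^{-\lambda t}W_m(k(t),T-t)\big]$, and its integral is $W_m(k_0,T)$. Finally,
$$(1-q_m)b_m+q_mc\ge\min\{b_m,c\}=\min\{m,c\}.$$
Thus $W_m(k_0,T)\ge I_m(c)$ for every feasible $c$, and $W_m(k_0,T)=V(m)$. ∎

## 4. Finding efficient plans in weak AK economies

Throughout this section, $\phi(k)=Ak$ with $0<A\le\mu$. Put
$$\theta=\mu-A=\delta+\lambda\ge0,\qquad a=A/\mu.$$
For $x\in[0,T]$, define
$$h(x)=\frac{A}{e^{\delta x}+AG(x)}=\frac A{1+\sigma G(x)},\qquad u(x)=Ae^{-\theta x}M(T-x),$$
$$N(x)=X(x)-u(x)G(x).$$

By (2.2), the feedback $b_{h(x)}$ consumes $h(x)$ until time $x$ and saves nothing afterwards. Lemma 3.2 gives $V(m)=mX(T)$ for $m\le h(T)$, $V(m)=AM(T)$ for $m\ge A$, and
$$V(h(x))=h(x)\big[X(x)+e^{-\lambda x}M(T-x)\big]=h(x)N(x)+u(x).\tag{4.1}$$
For every $m>0$ we have
$$V(m)\le\min\{mX(T),AM(T)\}.\tag{4.2}$$

Formula (3.2) gives $q_{h(x)}(1,T)=u(x)$. Since $W_m(k,T)$ is homogeneous of degree one in $(m,k)$, Euler's identity and (4.1) yield $V'(h(x))=N(x)$. Differentiating (4.1) and the formula for $u$, we obtain
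$$N'=-\frac{u'}h,\qquad -u'(x)=ae^{-\theta x}\big[\theta+Ae^{-\mu(T-x)}\big]>0.\tag{4.3}$$
Hence $N$ increases from $0$ to $X(T)$, and $V'$ is nonincreasing.

We first evaluate the zero saving plan $c^0(t)=Ae^{-\sigma t}$.

**Theorem 4.1.** *For fixed $\sigma>0$ and $\lambda\ge0$, with the convention $0^0=1$,*
$$\inf_{0<A<\mu,\ T>0}\operatorname{eff}(c^0)=1-\frac\sigma\mu\Big(\frac\lambda\mu\Big)^{\lambda/\sigma}.$$

*Proof.* Suppose that $\lambda>0$ and let $\bar m=AM(T)/X(T)$. By (4.2) and the monotonicity and concavity of $m\mapsto I_m(c^0)$,
$$\operatorname{eff}(c^0)\ge\frac{I_{\bar m}(c^0)}{AM(T)}=1-\max_{0\le t\le T}\Big[\frac{M(t)}{M(T)}-\frac{X(t)}{X(T)}\Big].$$
As a function of $y=X(t)/X(T)$, the ratio $M(t)/M(T)$ is a distribution function on $[0,1]$ with density proportional to $(1-\lambda X(T)y)^{\sigma/\lambda}$. This density divided by $(1-y)^{\sigma/\lambda}$ is increasing. Therefore $M(t)/M(T)\le1-(1-y)^{\mu/\lambda}$. The lower bound follows from
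$$\max_{0\le w\le1}(w-w^{\mu/\lambda})=\frac\sigma\mu\Big(\frac\lambda\mu\Big)^{\lambda/\sigma}.$$

For fixed $T$ and $A\uparrow\mu$, one has $h(T)\to\mu/(1+\sigma X(T))>\lambda$, so eventually $V(\lambda)=\lambda X(T)$. Letting $T\to\infty$ afterwards, we get
$$\frac{I_\lambda(c^0)}{V(\lambda)}\to\int_0^\infty\min\{\lambda,\mu e^{-\sigma t}\}e^{-\lambda t}dt=1-\frac\sigma\mu\Big(\frac\lambda\mu\Big)^{\lambda/\sigma}.$$
If $\lambda=0$, take $m=h(T)$ and the same successive limits. Then $V(m)=mT\to1$, while $m\to0$ and $I_m(c^0)\to0$. ∎

To define our main constant, let
$$\Psi(r)=r\int_0^1\Big(\frac{e^{u-1}}u\Big)^rdu=re^{-r}\sum_{j\ge0}\frac{r^j}{j!\,(j+1-r)},\qquad0<r<1.$$
Since $e^{u-1}\ge u$, the function $\Psi$ is strictly increasing. The series gives $\Psi(0.6)=0.992\ldots$ and $\Psi(0.604)=1.005\ldots$. Hence $\Psi(\kappa)=1$ has a unique solution, and
$$0.6<\kappa<0.604,\qquad1.5<\rho:=\frac\kappa{1-\kappa}<1.53.\tag{4.4}$$

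In one range of the parameters, a feedback $b_m$ already has efficiency at least $\kappa$.

**Lemma 4.2.** *Suppose that $\delta\le0$ or $\theta T\le1.5$. Define $x$ by $X(x)=\kappa X(T)$. Then the plan $c$ generated by $b_{h(x)}$ satisfies $\operatorname{eff}(c)\ge\kappa$.*

*Proof.* Concavity of $X$ gives $x\le\kappa T$. Also $\lambda x\le-\log(1-\kappa)<0.93$. Either hypothesis therefore implies $\theta x\le0.93$. For $\zeta\in\{\lambda,\theta\}$, Chebyshev's integral inequality gives
$$\int_0^xe^{\zeta v}e^{-\lambda v}dv\le\frac{e^{0.93}-1}{0.93}X(x)\le\frac{X(x)}\kappa.$$
Thus $\widehat G:=\max\{x,G(x)\}\le X(x)/\kappa$.

If $m\le h(x)$, then $I_m(c)\ge mX(x)\ge\kappa V(m)$. If $m\ge h(x)$, then $I_m(c)=V(h(x))$. By (4.2), it remains to show $V(h(x))\ge\kappa AM(T)$. In view of (4.1), this reads
$$1+\sigma X(x)-e^{\sigma x-\mu T}\ge\kappa(1+\sigma G(x))(1-e^{-\mu T}).$$
Replacing $G(x)$ by $\widehat G$ shows that the right-hand side is at most $\kappa+\sigma X(x)-\kappa(1+\sigma x)e^{-\mu T}$. With $w=\sigma x/\kappa\le\mu T$, it thus suffices to prove
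$$e^{\kappa w}-\kappa-\kappa^2w\le(1-\kappa)e^w.$$
This follows by comparing Taylor coefficients, since $\kappa(1-\kappa)\le1-\kappa$ and $\kappa^j\le\kappa^2<1-\kappa$ for $j\ge2$. ∎

For the remaining parameters we use a continuum of consumption levels. Given $r\in(0,1)$, define $t_r$ and $c_r$ by
$$X(t_r(x))=rN(x),\qquad c_r(t_r(x))=h(x)\qquad(0\le x\le T),$$
with $c_r=0$ after time $t_r(T)$. Then $D_{c_r}=rV'$ almost everywhere, so
$$I_m(c_r)=rV(m)\quad\text{for all }m>0.\tag{4.5}$$
The question is whether $c_r$ is feasible. By (4.3), the integral in (2.2) at time $t_r(x)$ equals
$$C_r(x):=r\int_0^xe^{\theta t_r(v)}(-u'(v))\,dv.\tag{4.6}$$

**Lemma 4.3.** *For $0\le x<T$, one has*
$$t_r(x)\le rx,\qquad e^{\theta t_r(x)}\le\Big(\frac{ae^{u(x)-a}}{u(x)}\Big)^r.$$

*Proof.* Put $n=X^{-1}\circ N$. Then $n(x)\le x$, and $t_r\le rn$ by concavity of $X$. From (4.1) and $\delta/h+1=\sigma e^{\delta x}/A$, we obtain
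$$\frac{\theta u}h+u+\lambda N=u\Big(\frac\delta h+1\Big)+\frac{\lambda V(h)}h=1-e^{-\lambda x-\mu(T-x)}\le1.$$
Since $(1-\lambda N)n'=-u'/h$ and $0<1-\lambda N\le1$, it follows that
$$\theta n'\le\frac{-u'}u\Big(1-\frac u{1-\lambda N}\Big)\le-u'\,\frac{1-u}u.$$
Integrating and using $u(0)\le a\le1$ gives $\theta n\le\log(a/u)-a+u$. ∎

**Lemma 4.4.** *If $\delta>0$ and $\theta T\ge1.5$, then $c_\kappa$ is feasible.*

*Proof.* Fix $x\in(0,T]$ and put
$$z=\kappa\theta x,\qquad C=C_\kappa(x),\qquad B=e^{\delta t_\kappa(x)}h(x)/A.$$
By (2.2), it suffices to show that $C+B\le1$. Note that $a<1$ and $A/\theta=a/(1-a)$.

For $y\ge0$, splitting the following integral at $-0.65$ gives
$$\int_{-1}^{0.65}e^{yv}dv\ge0.35e^{-y}+1.3+0.09y^2\ge1.4.$$
For the last step, consider $y\le1.2$ and $y\ge1.2$ separately. Since $1/\rho>0.65$,
$$e^{-\delta\kappa x}G(x)=\kappa x\int_{-1}^{1/\rho}e^{\delta\kappa xv}dv\ge1.4\kappa x.$$
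Together with $t_\kappa(x)\le\kappa x$, this yields
$$B\le\frac{e^{\delta\kappa x}}{e^{\delta x}+AG(x)}\le\frac1{1+1.4A\kappa x}=\frac{1-a}{1-a+1.4az}.\tag{4.7}$$

*First, suppose that $z\le0.7$.* Then (4.7) implies $1-B\ge1.4az$. By (4.3), (4.6) and $t_\kappa(v)\le\kappa v$,
$$C\le\kappa a\Big[\theta x+e^{-(1-\kappa)\theta T}\int_0^xAe^{-(A+\kappa\theta)(T-v)}dv\Big].$$
The last integrand is increasing and has integral at most $1$ over $[0,T]$. Its integral over $[0,x]$ is therefore at most $x/T$. As $\theta T\ge1.5$,
$$C\le az\Big[1+\frac{e^{-(1-\kappa)\theta T}}{\theta T}\Big]\le1.4az\le1-B.$$

*Now, suppose that $z\ge0.7$.* Let $f(u)=(ae^{u-a}/u)^\kappa$. Lemma 4.3 and a change of variable give
$$C\le\kappa\int_0^a\min\{f(u),e^z\}\,du=\kappa\int_0^af\,du-\kappa\int_0^a(f-e^z)_+\,du.$$
The function $a\mapsto\kappa\int_0^1v^{-\kappa}e^{-\kappa a(1-v)}dv$ is convex. It equals $\rho$ at $a=0$ and $\Psi(\kappa)=1$ at $a=1$. Hence
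$$\kappa\int_0^af\,du\le a\big[1+0.53(1-a)\big].$$
Next, use $f(u)\ge(ae^{-a}/u)^\kappa$ and integrate over $0<u<ae^{-a-z/\kappa}$. By (4.4),
$$\kappa\int_0^a(f-e^z)_+\,du\ge\kappa\rho\,ae^{-a}e^{-z/\rho}\ge0.9a(1-a)e^{-2z/3}.$$
Consequently,
$$1-C\ge(1-a)\big[1-a+a(0.47+0.9e^{-2z/3})\big].$$
On the other hand, (4.7) and the convexity of $y\mapsto1/y$ give
$$B\le(1-a)\Big[1-a+\frac a{1.4z}\Big].$$
It remains to check that $0.47z+0.9ze^{-2z/3}\ge1/1.4$. The left-hand side has derivative at least $0.47-0.9e^{-2}>0$, and at $z=0.7$ it exceeds $0.72>1/1.4$. ∎

The function $C_r$ also gives an obstruction that applies to every plan.

**Lemma 4.5.** *If some feasible plan has efficiency at least $r\in(0,1)$, then $C_r(T)\le1$.*

*Proof.* The function $\Gamma=G\circ X^{-1}$ is increasing and convex on $[0,X(T)]$, because $\Gamma'(X(t))=e^{\theta t}$. The substitution $\xi=X(t)$ shows that every measurable $S\subset[0,T]$ satisfies
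$$\int_Se^{\delta t}dt\ge\Gamma\Big(\int_Se^{-\lambda t}dt\Big),$$
with equality for initial intervals.

Let $c$ be the given plan and put $d=rV'$. Applying this inequality to the level sets of $c$ and $c_r$ gives
$$1\ge\int_0^A\Gamma(D_c)\,dy,\qquad C_r(T)=\int_0^A\Gamma(d)\,dy.$$
By (3.1), $\int_0^m(D_c-d)\,dy\ge0$ for every $m$. The function $\Gamma'(d)$ is bounded, nonnegative and nonincreasing. Convexity and integration by parts now yield
$$\int_0^A\big[\Gamma(D_c)-\Gamma(d)\big]dy\ge\int_0^A\Gamma'(d)(D_c-d)\,dy\ge0.\qquad∎$$

These lemmas lead to our main result.

**Theorem 4.6.** *If $\phi(k)=Ak$ and $0<A\le\sigma+\lambda$, then for every $T>0$ there is a feasible plan with efficiency at least $\kappa$. Moreover, $E\to\kappa$ along every sequence of such economies with $\theta=\sigma+\lambda-A>0$ and*
$$\lambda/\theta\to0,\qquad A/\theta\to\infty,\qquad\theta T\to\infty.$$
*In particular, $\kappa$ is the infimum of $E$ over all weak AK economies and horizons, whether or not $\lambda=0$ is allowed.*

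*Proof.* The first assertion follows from Lemmas 3.1, 4.2, 4.4 and formula (4.5).

Rescaling time does not change $E$, so for the second assertion we may assume $\theta=1$. Then $\lambda\to0$, $\delta\to1$, $A\to\infty$ and $T\to\infty$. For fixed $x$ and $r\in(\kappa,1)$,
$$u(x)\to e^{-x},\qquad -u'(x)\to e^{-x},\qquad t_r(x)\to r(x-1+e^{-x}).$$
By Fatou's lemma,
$$\liminf C_r(T)\ge r\int_0^\infty e^{r(x-1+e^{-x})}e^{-x}dx=\Psi(r)>1.$$
Lemma 4.5 shows that eventually $E\le r$. Let $r\downarrow\kappa$. ∎

## 5. Strong AK economies

We use Hardy's inequality [4, Theorem 327]: for $p>1$ and measurable $D\ge0$,
$$\int_0^\infty\Big(\frac1m\int_0^mD(y)\,dy\Big)^pdm\le\Big(\frac p{p-1}\Big)^p\int_0^\infty D(y)^p\,dy.$$

**Theorem 5.1.** *Let $\phi(k)=Ak$, with $\sigma>0$, $\lambda>0$ and $A>\sigma+\lambda$ fixed. Put $g=A-\sigma$ and $\nu=\lambda/g\in(0,1)$. Then*
$$\lim_{T\to\infty}(gT)^\nu E=\frac1{1-\nu}.$$

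*Proof.* Let $p=1/\nu$. For measurable $S\subset[0,T]$, the substitution $\xi=e^{-\lambda t}$ gives
$$\int_Se^{-gt}dt\ge\frac1g\Big(\lambda\int_Se^{-\lambda t}dt\Big)^p.$$
Every feasible plan satisfies $\int_0^Te^{-gt}c\,dt\le1$. Applying the last display to its level sets, we get
$$\int_0^\infty D_c(y)^p\,dy\le g\lambda^{-p}.\tag{5.1}$$
By Hölder's inequality and (3.1),
$$V(m)\le U(m):=g^\nu m^{1-\nu}/\lambda.\tag{5.2}$$

*Upper bound.* For $\tau\in[0,T]$, save all output until time $\tau$ and then keep the capital constant. This plan consumes $m=ge^{g\tau}$ on $[\tau,T]$, so
$$V(m)\ge U(m)\big(1-e^{-\lambda(T-\tau)}\big).$$
Insert $I_m(c)\ge\operatorname{eff}(c)V(m)$ into Hardy's inequality for $g\le m\le ge^{gT}$. With (5.1), we obtain
$$\operatorname{eff}(c)^p\,g\int_0^T(1-e^{-\lambda v})^p\,dv\le(1-\nu)^{-p}.$$
The integral is at least $T-p/\lambda$. Hence $\limsup(gT)^\nu E\le1/(1-\nu)$.

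*Lower bound.* For $0<L\le T$, define
$$\varepsilon_L=\frac1{L+1/A},\qquad c^L(t)=\varepsilon_Le^{gt}\mathbf 1_{[T-L,T]}(t).$$
By (2.2), these plans and their convex combinations are feasible. For large $T$, take $L=T^{\nu/3}$ and $c=(1-1/L)c^T+c^L/L$. Concavity gives
$$I_m(c)\ge(1-1/L)I_m(c^T)+I_m(c^L)/L.$$
Put $r_T=(gT)^{-\nu}/(1-\nu)$ and $m_1=e^{g(T-L+1)}$. We distinguish three ranges of $m$.

If $g\le m\le m_1$, then $\varepsilon_T\le m\le\varepsilon_Te^{gT}$ for large $T$. Direct integration gives
$$\frac{I_m(c^T)}{U(m)}=\frac{(\varepsilon_T/g)^\nu}{1-\nu}-\frac{\varepsilon_T}{(g-\lambda)U(m)}-\Big(\frac mg\Big)^\nu e^{-\lambda T}.$$
The last two terms are $O(1/T)$ and $O(e^{-\lambda L})$, uniformly in this range. Thus $I_m(c)\ge(1-o(1))r_TU(m)$.

If $m<g$, then $I_m(c)\ge(m/g)I_g(c)$ and $V(m)\le m/\lambda=(m/g)U(g)$. So the same lower bound holds for $I_m(c)/V(m)$.

If $m>m_1$, write $\tilde m=\min\{m,e^{gT}\}=e^{g\tau}$, where $T-L+1\le\tau\le T$. Feasible consumption never exceeds $Ae^{gT}$, so $V(m)\le(1+A)U(\tilde m)$ by (5.2). Since $\varepsilon_L\le1$,
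$$I_m(c^L)\ge\int_{\tau-1}^\tau\varepsilon_Le^{(g-\lambda)t}dt\ge\varepsilon_Le^{-g}\tilde m^{1-\nu}.$$
Hence $I_m(c)/V(m)$ is at least a fixed positive multiple of $L^{-2}=T^{-2\nu/3}$, which exceeds $r_T$ for large $T$.

By Lemma 3.1, $\operatorname{eff}(c)\ge(1-o(1))r_T$. ∎

## 6. Nonlinear production functions

We return to a general $\phi$ satisfying (W). Homogeneity is no longer available. It is replaced by a monotonicity property of the shadow price $q_m$.

**Lemma 6.1.** *For fixed $k>0$ and $\tau\ge0$, the function*
$$m\mapsto\frac{q_m(k,\tau)}{m\,(1-q_m(k,\tau))}$$
*is nondecreasing on $(0,\phi(k)]$ and vanishes near $0$.*

*Proof.* The case $\tau=0$ is trivial, so let $\tau>0$. In the notation of (3.2), $q_m>0$ exactly when $x<\tau$. In that case put
$$\ell=\phi^{-1}(m),\qquad S(\xi)=\sigma\xi-\phi(\xi)+m.$$
Then $S>0$ on $[\ell,k]$ and $x=\int_\ell^kd\xi/S(\xi)$. Increasing $m$ preserves this positivity and decreases $x$. Thus $q_m$ is positive precisely on an interval $(m_0,\phi(k)]$, where $m_0\ge\phi(ke^{-\sigma\tau})>0$. It suffices to show that $Z=m(1-q_m)/q_m$ is nonincreasing there.

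We have $J(t)=S(y(t))/S(k)$ for $t\le x$. For $t\ge x$,
$$J(t)=\frac{\sigma y(t)}{S(k)},\qquad y(t)=e^{\sigma(\zeta-t)},\qquad\zeta:=x+\frac{\log\ell}\sigma.$$
Therefore $q_m=R/S(k)$, where
$$R=e^{-\lambda\zeta}\int_{e^{\sigma(\zeta-\tau)}}^\ell\phi'(\xi)\xi^{\lambda/\sigma}d\xi\le me^{-\lambda x}.$$

Differentiate with respect to $m$. Since $S(\ell)=\sigma\ell$, the terms containing $d\ell/dm$ cancel in $d\zeta/dm$, and
$$\frac{d\zeta}{dm}=-\eta,\qquad\eta:=\int_\ell^k\frac{d\xi}{S(\xi)^2}\ge0.$$
It follows that $dR/dm\ge\lambda\eta R+e^{-\lambda x}$. Condition (W) gives $J(t)\le e^{\lambda t}$, so
$$\lambda\eta S(k)=\lambda\int_0^x\frac{dt}{J(t)}\ge1-e^{-\lambda x}.$$
As $Z=mS(k)/R-m$, these estimates imply
$$\frac{dZ}{dm}=\frac{S(k)+m}R-1-\frac{mS(k)}{R^2}\frac{dR}{dm}\le\Big(\frac1{q_m}-1\Big)\Big(1-\frac{me^{-\lambda x}}R\Big)\le0.\qquad∎$$

**Theorem 6.2.** *Under (W), for all $k_0,T>0$ there is a feasible plan with efficiency at least $1/2$. The infimum of $E$ over all data satisfying (W) equals $1/2$.*

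*Proof.* Consider the feedback
$$\hat c(k,\tau)=\max\{m\in(0,\phi(k)]:q_m(k,\tau)\le1/2\}.$$
By Lemma 6.1, $q_m$ vanishes for small $m$ and is strictly increasing on the part of $(0,\phi(k)]$ where it is positive. Together with the joint continuity of $q_m$, this shows that $\hat c$ is well defined and continuous. By Peano's theorem, the equation
$$\dot k=\phi(k)-\sigma k-\hat c(k,T-t),\qquad k(0)=k_0,$$
has a solution. It extends to $[0,T]$, because $-\sigma k\le\dot k\le\phi(0)+\lambda k$. Put $c(t)=\hat c(k(t),T-t)$.

We claim that, at every time and for every $m>0$,
$$(1-q_m)b_m+q_mc\le2\min\{m,c\}.\tag{6.1}$$

- If $m\le c$, then $b_m=m$. Lemma 6.1 and $q_c\le1/2$ give $q_mc\le m(1-q_m)$. The left-hand side is thus at most $2m$.
- If $m>c=\phi(k)$, the left-hand side equals $c$.
- If $m>c$ and $c<\phi(k)$, then $q_c=1/2$ and $b_m>c$. Also $q_m=q_{b_m}$, since all $m\ge\phi(k)$ give the same trajectory and $x=0$ in (3.2). Lemma 6.1 gives $(1-q_m)b_m\le q_mc$, so the left-hand side is at most $2c$.

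By (3.3) and (6.1), $V(m)\le2I_m(c)$ for all $m$. Lemma 3.1 now gives the first assertion.

For sharpness, take $\lambda=0$, $k_0=T=1$ and
$$\phi(k)=\sigma k-1+e^{-\sigma k},$$
and let $\sigma\to\infty$. Condition (W) holds, and the state equation is $\dot k=-(1-e^{-\sigma k})-c$.

For any feasible plan, let $t_1$ be the last time in $[0,1]$ at which $k\ge\sigma^{-1/2}$. Then
$$(1-e^{-\sqrt\sigma})t_1+\int_0^1c\,dt\le1,\qquad\int_{t_1}^1c\,dt\le\sigma^{-1/2}.$$
For fixed $m>0$, it follows uniformly in the plan that
$$\frac{I_m(c)}m+I_{1/m}(c)\le t_1+\frac{\sigma^{-1/2}}m+\int_0^1c\,dt\le1+o(1).$$

On the other hand, a constant consumption $w>0$ is feasible as long as $k\ge(1+w)/\sigma$, and during that time $\dot k\ge-(1+w)$. Hence $V(w)\ge w/(1+w)-w/\sigma$, and
$$\frac{V(m)}m+V(1/m)\ge\frac2{1+m}-o(1).$$
Thus $\limsup_{\sigma\to\infty}E\le(1+m)/2$. Let $m\downarrow0$. ∎

We close with the economic meaning of the results and a remaining question.

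**Remark 6.3.** For the values $\sigma=0.015$ and $\lambda=0.034$ used in [7], zero saving secures at least $86.6\%$ of the optimal welfare in every weak AK economy, for every horizon and every $\omega\in\Omega$. This guarantee disappears as $\lambda/\sigma\to0$. The plans of Theorem 4.6 keep at least $60.2\%$ in all cases.

**Remark 6.4.** The change at the barrier is abrupt. If $A=\sigma+\lambda$ and $\lambda>0$, then by (4.2) the constant plan $c\equiv h(T)$ has efficiency at least $h(T)X(T)/(AM(T))$, which tends to $1$ as $T\to\infty$. For every larger $A$, Theorem 5.1 shows that the best efficiency tends to $0$.

**Remark 6.5.** The production functions used for sharpness in Theorem 6.2 are convex. For concave production functions satisfying (W), Theorems 4.6 and 6.2 place the best uniform constant in $[1/2,\kappa]$. We do not know whether it equals $\kappa$.

## References

[1] K. J. Arrow and M. Kurz, *Optimal growth with irreversible investment in a Ramsey model*, Econometrica **38** (1970), 331–344.

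[2] S. Banerjee, R. N. Deo-Campo Vuong and R. Kleinberg, *Majorization minimax optimality: A new analysis paradigm for online resource allocation*, arXiv:2612.04735.

[3] A. Goel and A. Meyerson, *Simultaneous optimization via approximate majorization for concave profits or convex costs*, Algorithmica **44** (2006), 301–323.

[4] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, second edition, Cambridge University Press, 1952.

[5] V. T. Huong, *Solution existence theorems for finite horizon optimal economic growth problems*, arXiv:2001.03298.

[6] V. T. Huong, *Optimal economic growth problems with high values of total factor productivity*, Appl. Anal. **101** (2022).

[7] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal processes in a parametric optimal economic growth model*, Taiwanese J. Math. **24** (2020), 1283–1306.

[8] V. T. Huong, J.-C. Yao and N. D. Yen, *Optimal economic growth models with nonlinear utility functions*, J. Optim. Theory Appl. **188** (2021).
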